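\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newcommand{\N}{{\bf N}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\R}{{\bf R}}
\newcommand{\A}{{\cal A}}
\newcommand{\G}{{\cal G}}
\newcommand{\F}{{\cal F}}
\newcommand{\TA}{{\rm TA}}
\newcommand{\PTA}{{\rm PTA}}
\newcommand{\DN}{({\bf D}+{\rm NPCA})}
\newcommand{\Short}{{\it Short}}
\newcommand{\Long}{{\it Long}}
\newcommand{\Less}{{\it Less}}
\newcommand{\fr}{\mathop{\rm frac}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Timed Automata with Non-Region Guards:\\
a Decidability Classification\\
and the Limits of Binary Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Arbitrary linear relations may appear in the safety properties of a
pushdown timed automaton, because its binary reachability has a
decidable characterization. We determine which of them may also appear
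in its guards. Fix any finite set of linear equations, disequalities
and inequalities with integer coefficients, and admit them on edges
together with the usual clock constraints (with rational constants and
any number of clocks). We show that state reachability for timed
automata is then PSPACE-complete, Ackermann-complete or undecidable,
according to an explicit criterion. This holds in dense time and in
discrete time, with different boundaries. The effective
characterization of binary reachability survives exactly in the first
case. The second case gives new decidable models. One of them has
arbitrary polynomial disequalities with rational coefficients as
guards. Two others, in discrete time, contain $x\ge 2y$ and $x\le 2y$
respectively. We also prove a maximality theorem. A guard that is
semialgebraic or definable in the additive theory of reals and
integers, and that is admitted together with its negation, keeps
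reachability decidable if and only if it is a periodic clock
constraint.
\end{abstract}

\section{Introduction}\label{intro}

The guards of a timed automaton \cite{AD94} compare a clock, or a
difference of two clocks, with a constant. The region technique relies
on this restriction, and for the same reason it cannot verify a
requirement such as $x_1+x_2<2x_3$.

Binary reachability lifts the restriction from the requirements.
Comon and Jurski \cite{CJ99} defined the reachability relation of a
timed automaton in the additive theory of reals and integers. Dang
\cite{D03} introduced clock patterns and obtained a decidable
characterization for pushdown timed automata (PTAs). Consequently, any
mixed linear relation between the clock values and stack counts at the
two ends of a run can be verified. A shorter proof for timed automata
appears in \cite{FQSW20}, and timed stacks are treated in \cite{CL21}.

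In all these results the non-region relation is evaluated once, after
the run is over. A real-time program may evaluate it at every step, for
instance when a timeout depends on an earlier delay. Automata with such
guards were studied in \cite{DIK01} by means of approximations, and
\cite{D03} closes by asking for a dense version of that work. Behind
the approximations lies a more basic question. Which non-region
relations can be moved from the property into the automaton, with
reachability, or even binary reachability, still computed exactly?

Some negative answers are well known. Sums of clocks lead to
undecidability \cite{AD94}. This happens already for the guards
$x+y=c$, with four clocks \cite{BD00} and, as shown recently, with
three \cite{T26}. Irrational constants have the same effect
\cite{Mi00}. These proofs compute on clock values by means of
equations. They leave open what a single inequality or a disequality
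can do. On the positive side, periodic constraints are harmless
\cite{CG00,CL21}, and polynomial guards can be handled when clocks obey
an interrupt discipline \cite{BH15}. Clock updates have been classified
\cite{BDFP04}, but we know of no published classification of guards.

We give one for all finite sets of linear atoms with integer
coefficients (Theorems \ref{dense} and \ref{discrete}). Throughout, the
new guards occur on edges and not in invariants, clock constraints may
use rational constants, and the number of clocks is unrestricted. There
are always three possibilities for state reachability, illustrated
below. The decidable entries are completeness results.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
added guards & dense time & discrete time\\
\hline
$x+y\ne 1$ & PSPACE & PSPACE\\
$x+y<1$ & undecidable & PSPACE\\
$x\ne 2y$ & Ackermann & Ackermann\\
$x\ge 2y$ & undecidable & Ackermann\\
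$x\le 2y$ & undecidable & Ackermann\\
$x\le 2y$ and $x\ne 2y$ & undecidable & undecidable\\
\hline
\end{tabular}
\end{center}

In the PSPACE cases, Dang's characterization extends, stack included.
In the Ackermann cases, reachability becomes undecidable once we add a
stack or a linear test at the end of the run. The upper bound for
disequalities holds for all polynomial disequalities with rational
coefficients.

We then pass from atoms to general relations. Let $P$ be semialgebraic,
or definable in the additive theory of reals and integers. If both $P$
and its negation are admitted, reachability is decidable only when $P$
is a periodic clock constraint (Theorem \ref{maximal}). So the known
decidable Boolean-closed guard language is the largest one within the
theory in which binary reachability is expressed. Without negation, a
closed or convex dense linear relation, or a polynomial equation, is
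harmless only if it is a clock constraint (Theorem \ref{positive}).

The lower bounds rest on two constructions. A {\em ruler} works with
very small differences of clock values. An inequality can only force a
sequence of gaps to increase, but wrapping clocks let the sequence come
back to where it started, and this gives comparisons in both
directions. A {\em metronome} works with large integer values, where
nothing wraps. It stores a counter in the spacing of its beats, and an
inequality makes a weighted average of the spacing monotone.

Several ingredients are borrowed. Wrapping clocks come from
\cite{HKPV98}, and simulations that tolerate small errors from
\cite{HR00}. We use von Neumann's way of making a biased coin fair
\cite{vN51}, and the budget argument for lossy counters \cite{Ma03}.
Hilbert's basis theorem was applied to untimed programs with
disequality guards in \cite{MS04} (see also \cite{G10}), and
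Ackermannian bounds for such arguments appear in \cite{BDSW17}. We
combine this method with regions. Section \ref{additive} perturbs runs
within their patterns, in the spirit of \cite{D03}.

Section \ref{prel} fixes the model. Section \ref{rulers} develops
rulers, Section \ref{upper} gives the decision procedures, and Section
\ref{metro} develops metronomes. Section \ref{additive} extends the
characterization of binary reachability. The theorems are assembled in
Section \ref{main}, and Section \ref{concl} lists what remains open.

\section{Preliminaries}\label{prel}

Here $\N$ is the set of nonnegative integers, and $\fr(x)$ is the
fractional part of $x$. A {\em clock constraint} is a Boolean
combination of comparisons of terms $x$ and $x-y$ with rational
constants. A {\em periodic clock constraint} may also compare
$x \bmod q$ and $(x-y)\bmod q$ with rational constants, where $q$ is a
positive integer. A {\em dense linear relation} is a Boolean
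combination of linear inequalities with integer coefficients. We
identify a formula with the set of clock valuations satisfying it.

Let $\G$ be a set of relations on nonnegative reals. An automaton in
$\PTA[\G]$ has finitely many states, clocks and edges, and a stack.
Each state has an invariant, which is a clock constraint. Each edge has
a guard, a set of clocks to reset, and possibly a stack operation. A
guard is built by $\land$ and $\lor$ from clock constraints and
instances $P(y_1,\dots,y_n)$, where $P\in\G$ and the $y_i$ are clocks.
In particular, the negation of $P$ is available only if it belongs to
$\G$. Runs consist of edges and delays, as usual. The automata without
a stack form the class $\TA[\G]$.

In {\em dense time}, delays are nonnegative reals. In {\em discrete
time}, clocks range over $\N$ and time passes in {\em ticks} of length
one, at each of which the control may act. With an extra clock, a
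dense-time automaton can confine its edges to the multiples of $1/m$.
It then simulates a discrete-time automaton with guards
$\{u\in\N^n: u/m\in P\}$. We call this {\em restriction to a grid}.

{\em State reachability} asks whether a given state can be reached from
the initial state with zero clocks and empty stack. The {\em binary
reachability} is the set of pairs of configurations joined by a run.
{\em Mixed linear verification} asks whether one of these pairs has
given states and satisfies a given Boolean combination of linear
inequalities in the clock values and the counts of stack symbols.

Following \cite{D03}, a relation on reals and words is
{\em $\DN$-definable} if it is a finite union of relations, each
specified by two conditions. One is a dense linear relation on the
fractional parts. The other is acceptance of the integer parts and the
words by a pushdown automaton with reversal-bounded counters. We use
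the following known results.

\begin{lemma}\label{known}
(1). The binary reachability of an automaton in $\PTA[\emptyset]$ is
effectively $\DN$-definable. Definable relations have decidable
emptiness. They are effectively closed under union, projection, and
conjunction with linear and congruence conditions on integer and
fractional parts \cite{D03}.

(2). Let $(s_t,u_t)$, $t=0,1,\dots$, be a sequence in $S\times\N^k$,
with $S$ finite and all entries of $u_t$ at most $d(t+1)$. If there are
no $t<t'$ with $s_t=s_{t'}$ and $u_t\le u_{t'}$, then its length is
bounded by an Ackermannian function of $|S|+k+d$ \cite{FFSS11}.

(3). Consider counter machines with increments, decrements and zero
tests, which start and accept with zero counters. Acceptance is
Ackermann-hard if the counters may decrease spontaneously ({\em lossy}
machines) \cite{S10}. By reversing runs, the same is true if they may
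increase spontaneously ({\em gainy} machines).

(4). A relation definable in the additive theory of reals and integers
is a Boolean combination of Presburger formulas on the integer parts
and dense linear relations on the fractional parts \cite{W99,DI01}.
\end{lemma}

In \cite{D03} the constants are integers and the format of edges is
narrower. A change of time unit, intermediate states with an extra
clock, and a bottom marker remove these differences, thanks to the
closure properties in (1). Ackermann-completeness refers to primitive
recursive reductions \cite{Sz16}.

An {\em atom} is a formula $a_1x_1+\dots+a_nx_n\mathrel{\#}c$, with
nonzero integers $a_i$, an integer $c$, and $\#\in\{=,\ne,>,\ge\}$.
Write $a(I)=\sum_{i\in I}a_i$. We say that
\begin{itemize}
\item $a$ {\em falls} if $a(I)>0>a(J)$ for some $I\subset J$;
\item $a$ {\em rises} if $a(I)<0<a(J)$ for some $I\subset J$.
\end{itemize}
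The atom is {\em skew} if $a$ rises or falls. A vector with entries of
both signs rises or falls unless it has the form $(b,-b)$. Indeed, some
$J$ then contains both signs and has $a(J)\ne0$: take all indices, or
omit one whose sign occurs twice. Let $I$ consist of the indices in $J$
whose sign is opposite to that of $a(J)$.

An atom is {\em additive} if $n\ge2$, its coefficients have one sign,
and $\sum a_ix_i=c$ has a solution with all $x_i>0$. An atom that is
neither skew nor additive is {\em standard}. Standard atoms define
clock constraints.

In discrete time, additive atoms define finite or cofinite sets, so
they too are clock constraints. There we normalize atoms so that the
$a_i$ have greatest common divisor one and $\#\in\{=,\ne,\ge\}$,
discarding equations and disequalities whose right side is not
divisible by that divisor. An inequality is {\em shrinking} if $a$
falls and {\em growing} if $a$ rises. A skew disequality counts as
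shrinking, and a skew equation counts as both.

\begin{example}
Let $x$ be reset before $y$. The guard $x\ge2y$ says that the time
since the second reset is at most the time between the resets. It is
shrinking, and so is $z\ge x+y$. The guards $2y\ge x$ and $x+y\ge z$
are growing. The guard $x+y\ge z+w$ is both.
\qed
\end{example}

\section{Rulers and Dense Time}\label{rulers}

\subsection{Register Programs}

A {\em register program} over $\G$ is a finite nondeterministic
flowchart. Its registers are initially zero and range over an interval
$[-R,R]$, with $R$ a fixed integer. It can guess a new value for a
register, and compare a register or a difference of registers with a
rational constant. For $P\in\G$ and rationals $q_j$, it can also test
\begin{equation}\label{test}
P(q_1+r_1-r_0,\dots,q_n+r_n-r_0).
\end{equation}
This test fails if an argument is negative. Assignments $r:=r'+q$ are
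done by guessing and comparing. In the programs below, $R$ is taken
large enough to hold the values named.

\begin{lemma}\label{programs}
Reachability for register programs over $\G$ reduces to state
reachability for $\TA[\G]$ in dense time.
\end{lemma}
\begin{proof}
Take an integer $K$ exceeding $R+|q_j|$ for all offsets $q_j$. One
clock divides time into rounds of length $2K$, and each round executes
one instruction. A register $r$ has a clock $y_r$, which is reset once
per round, at time $K-r$. The value is retained by resetting when
$y_r=2K$, and it is guessed by resetting at any time in $[K-R,K+R]$.
An initial round resets every $y_r$ at time $K$. Between rounds
$y_r=K+r$, so comparisons are clock constraints.

For (\ref{test}), reset a spare clock $c_j$ at time $K-r_j-q_j$ of the
round. This is the moment when $y_{r_j}=2K-q_j$ if $q_j\ge0$, and when
$y_{r_j}=-q_j$ otherwise. At time $K-r_0$, require that these resets
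have happened and that $P(c_1,\dots,c_n)$ holds. At that time
$c_j=q_j+r_j-r_0$. The control records which events of the round have
occurred, so they may occur in any order.
\qed
\end{proof}

We regard a subprogram that leaves its arguments unchanged as the
relation on which it can succeed. A {\em ruler} is a pair of
subprograms $\Short(u,v)$ and $\Long(u,v)$, sharing some parameter
registers, with the following properties.
\begin{itemize}
\item[(R1)] For every value of the parameters, each of them implies
$u<v$. Moreover, $\Short(u,v)$, $\Long(u',v')$ and $u\le u'$ imply
$v\le v'$.
\item[(R2)] For every $T$, there are parameter values and numbers
$l_j,h_j$ with $l_0=h_0$ such that $\Short(l_j,l_{j+1})$,
$\Long(h_j,h_{j+1})$ and $h_j<l_{j+1}$ hold for $0\le j\le T$.
\end{itemize}

\begin{lemma}\label{ruler}
If a ruler exists, reachability for register programs is undecidable.
\end{lemma}
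\begin{proof}
We simulate a two-counter machine. Write each counter as $m^+-m^-$,
the number of its increments minus the number of its decrements. Guess
the parameters and an origin. Each of the four numbers is represented
by two registers $l$ and $h$, both starting at the origin. When the
number increases, $l$ makes a $\Short$ step and $h$ makes a $\Long$
step.

By (R1) and induction, any $\Short$ chain $(l_j)$ and any $\Long$ chain
$(h_j)$ from the origin are increasing and satisfy $l_j\le h_j$. Hence
$h_m<l_{m'}$ implies $m<m'$. We use this to certify $m^-<m^+$ before a
decrement. For a zero test we certify $m^+<m^-+1$, by advancing a copy
of the registers of $m^-$. Thus every simulated run is correct.
Conversely, a halting run is simulated with the chains of (R2), for $T$
larger than its length.
\qed
\end{proof}

A {\em comparator} is a subprogram $\Less(a,b,c,d)$, for arguments
$a<b$ and $c<d$ in $[0,1]$, with two properties. It succeeds only if
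$b-a<d-c$. For some fixed $\rho>0$, it can succeed whenever
\begin{equation}\label{margin}
d-c<\rho\qquad\mbox{and}\qquad \frac1{b-a}-\frac1{d-c}>1 .
\end{equation}

\begin{lemma}\label{comparator}
A comparator yields a ruler.
\end{lemma}
\begin{proof}
With a parameter $s$, let $\Short(u,v)$ be $\Less(u,v,0,s)$ and let
$\Long(u,v)$ be $\Less(0,s,u,v)$. Both first check that the arguments
are ordered and lie in $[0,1]$. Then (R1) is clear. For (R2), put
$\theta=1/(2T+2)$, $l_j=js(1-\theta)$ and $h_j=js(1+\theta)$, where
$0<s<\min(\theta,\rho)/2$. These numbers lie in $[0,1]$ for
$j\le T+1$. The two differences of reciprocals in (\ref{margin}) are
$\theta/(s(1\mp\theta))>1$. Finally, $h_j<l_{j+1}$ because
$(2j+1)\theta<1$.
\qed
\end{proof}

\subsection{One Linear Guard}

\begin{lemma}\label{linear}
Let $a_0,\dots,a_n$ be rationals with sum zero, at least three of them
nonzero, and let $\#\in\{=,>,\ge\}$. Suppose that a subprogram succeeds
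only if $\sum_j a_jr_j\mathrel{\#}0$, and can succeed whenever this
holds and the $r_j$ are sufficiently close to one another. Then
reachability for register programs is undecidable.
\end{lemma}
\begin{proof}
Two coefficients have the same sign. Suppose first that they are
positive. Put $u$ in one positive position, $v$ in the other positive
positions, and a guessed value $w'>w$ in the remaining ones. For some
fixed $0<\lambda<1$, this tests
\begin{equation}\label{convex}
w<\lambda u+(1-\lambda)v .
\end{equation}
The test is always sound, and it can succeed when (\ref{convex}) holds
and $u,v,w$ are close. If instead two coefficients are negative, we get
the opposite inequality by guessing $w'<w$. Negating all registers of a
program exchanges the two tests, so it is enough to treat
(\ref{convex}).

To remove the bias, guess $p,p'$ and test
$$w<\lambda p+(1-\lambda)p',\qquad p<\lambda w+(1-\lambda)u,\qquad
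p'<\lambda v+(1-\lambda)w .$$
Substitution gives $2\lambda(1-\lambda)w<\lambda(1-\lambda)(u+v)$, that
is, $w-u<v-w$. Conversely, if $w-u<v-w$ and the points are close, we
can take $p$ and $p'$ just below their bounds.

Now define $\Less(a,b,c,d)$. Set $(p,q):=(a-2,b-2)$. Repeat the
following at least once: guess $r$, test $q-p<r-q$, and set
$(p,q):=(q,r)$. Stop only when $(p,q)=(c,d)$. The gap $q-p$ increases
at each step, so success implies $b-a<d-c$.

Assume (\ref{margin}), and put $g=b-a$, $h=d-c$ and $E=c-(b-2)\ge1$.
Then $E/g-E/h>1$, so some integer $N$ satisfies $g<E/N<h$. Choose gaps
$g<g_1<\dots<g_N<h$ with sum $E$. They lead from $b-2$ exactly to $c$,
and one more step, with gap $h$, leads to $d$. Each tested triple has
diameter below $2\rho$, which is small enough if $\rho$ is. So $\Less$
is a comparator, and Lemmas \ref{comparator} and \ref{ruler} apply.
\qed
\end{proof}

\begin{example}\label{exlinear}
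For the guard $x+y<1$, use (\ref{test}) with $q_1=q_2=1/2$. It tests
$r_1+r_2<2r_0$ on nearby registers, so Lemma \ref{linear} applies. The
same works for every skew or additive equation or inequality. Take for
$q$ a rational point with positive coordinates on its hyperplane, and
put $a_0=-\sum_{i\ge1}a_i$. At least three of $a_0,\dots,a_n$ are then
nonzero.
\qed
\end{example}

\subsection{The Boundary of a General Guard}

A {\em flat} is a nonempty subspace of $\R^n$ defined by equations
$x_i=q$ and $x_i-x_j=q$ with rational right sides. On a flat $D$ of
dimension $d$, we can choose $d$ of the variables as coordinates. Each
other variable is then a rational constant, or a coordinate plus a
rational constant. Thus (\ref{test}) can test membership in $P$ for the
point of $D$ with coordinates $r_j-r_0$.

\begin{lemma}\label{boundary}
Let $P\subseteq\R_{\ge0}^n$ be semialgebraic and not a clock
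constraint. There is a flat $D$, with coordinates $x_1,\dots,x_d$, and
an open rational box $U=U_0\times U_1\subseteq D\cap\R_{\ge0}^n$, with
$U_0\subseteq\R^e$ and $e<d$, such that:

(1). the boundary of $P\cap D$ in $D$ meets $U$ in the graph $S$ of an
analytic map $U_0\to U_1$, and $S$ is inside $P$ or disjoint from $P$;

(2). the first component $f$ of this map is not of the form $q$ or
$x_j+q$ with $q$ rational.

If $P$ is a dense linear relation, the map is affine with rational
coefficients.
\end{lemma}
\begin{proof}
Choose a flat $D$ of least dimension such that $P\cap D$ is not a clock
constraint, and let $\partial$ be the boundary of $P\cap D$ in $D$.
Suppose that finitely many flats of codimension one in $D$ covered
$\partial$. Each open cell of their arrangement is convex and misses
$\partial$, so it lies inside or outside $P$. On each of these flats,
$P$ is a clock constraint by minimality. Then $P\cap D$ would be a
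clock constraint. So no such cover exists.

The set $\partial$ is semialgebraic of dimension less than $d$.
Partition it into finitely many connected semialgebraic analytic
submanifolds, each inside or outside $P$ \cite[Chapter 2]{BCR98}. For a
dense linear relation, use faces of a rational hyperplane arrangement.
Among the pieces contained in no proper subflat of $D$, take one, $S'$,
of largest dimension $e$.

By analyticity, a proper subflat meets $S'$ in a nowhere dense subset
of $S'$. The closure of any other piece does so too. Either that piece
lies in a proper subflat, or it has dimension at most $e$ and its
frontier has dimension less than $e$. Hence there is a point of $S'$
near which $\partial$ coincides with $S'$, and at which every variable
that is not constant on $D$ is positive. After renumbering the
coordinates, $S'$ is a graph over $x_1,\dots,x_e$ in a small box around
this point. If (2) failed, analyticity would put all of $S'$ in a
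proper subflat.
\qed
\end{proof}

\begin{lemma}\label{general}
Let $P$ not be a clock constraint. In dense time, state reachability
for $\TA[\G]$ is undecidable in each of the following cases:

(1). $\G=\{P\}$, and $P$ is a closed or convex dense linear relation;

(2). $\G=\{P,\neg P\}$, and $P$ is semialgebraic;

(3). $\G=\{P\}$, and $P$ is defined by a polynomial equation.
\end{lemma}
\begin{proof}
Take $D,U,S$ and $f$ from Lemma \ref{boundary}. By Lemma
\ref{programs}, we may work with register programs. For arguments with
$(u_1-u_0,\dots,u_e-u_0)\in U_0$, put
$$\Phi(u_0,\dots,u_e)=u_0+f(u_1-u_0,\dots,u_e-u_0).$$
The partial derivatives of $\Phi$ sum to one.

(1). Each component of $U\setminus S$ is inside or outside $P$. As $S$
is the boundary, $P\cap U$ is $S$, or $U\setminus S$, or an open or
closed half of $U$ bounded by $S$. The set $U\setminus S$ is neither
convex nor closed in $U$, so it is excluded. If $P\cap U=S$, guessing
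the coordinates after $x_{e+1}$ lets us test $x_{e+1}=f(x_1,\dots,x_e)$.
Otherwise we can test an inequality between these two terms. By Lemma
\ref{boundary} (2), the affine function $\Phi$ has at least two nonzero
coefficients. So the tests, centered at a rational point of $S$, meet
the hypothesis of Lemma \ref{linear}.

(2) and (3). Let $V\subseteq U$ be an open box whose corners are given
by registers, relative to a base register $u_0$. We can test whether
$S$ meets $V$. In case (2), guess one point of $V$ in $P$ and one
outside $P$; this is possible exactly when $V$ contains a boundary
point. In case (3), the polynomial does not vanish identically on $D$,
so $P\cap U=S$, and we guess a point of $V$ in $P$.

Shrink $U_0$ so that each partial derivative of $\Phi$ is identically
zero or has a constant strict sign. Given $u_0,\dots,u_e$ and $w$,
define $V\subseteq U$ by the conditions $x_{e+1}>w-u_0$, $x_j<u_j-u_0$
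for those $j$ in which $f$ increases, and $x_j>u_j-u_0$ for those in
which it decreases. By monotonicity and continuity, $S$ meets $V$ if
and only if $w<\Phi(u_0,\dots,u_e)$. We can test
$w>\Phi(u_0,\dots,u_e)$ symmetrically.

Case 1. $\Phi$ depends on only one argument. Then $\Phi=u_j+\alpha$,
and $\alpha$ is irrational by Lemma \ref{boundary} (2). By guessing the
other arguments, we can test $w<u+\alpha$ and $w>u+\alpha$. Define
$\Less(a,b,c,d)$ as follows. Start with $(p,q)=(a,b)$. Any number of
times, replace $(p,q)$ by $(p'-z,q'-z)$, where $p'<p+\alpha$,
$q'>q+\alpha$, and $z$ is an integer with $|z|\le|\alpha|+2$. Finally
test $c<p$ and $q<d$. Since $q-p$ never decreases, success implies
$b-a<d-c$. Conversely, if $b-a<d-c$, then $\fr(a+N\alpha)$ lies in
$(c,d-b+a)$ for some $N$. So $N$ steps with small enough errors
succeed. This is a comparator.

Case 2. $\Phi$ depends on at least two arguments. One of them has a
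positive partial derivative. Keep it and one other on which $\Phi$
depends, and fix the rest at rational values. This gives a continuous
function $\psi(u,s)$ on an open rational rectangle $I\times I'$,
strictly increasing in $u$ and strictly monotone in $s$. Use parameters
$s,s'\in I'$. For $u<v$ in $I$, let
$$\Short(u,v):\ \psi(v,s')<\psi(u,s),\qquad
\Long(u,v):\ \psi(v,s')>\psi(u,s).$$
Each is tested by guessing a value between the two sides. Under the
hypotheses of (R1), we have
$\psi(v,s')<\psi(u,s)\le\psi(u',s)<\psi(v',s')$, so $v<v'$.

For (R2), fix $s\in I'$ and $o\in I$. Take $s'$ near $s$, on the side
where $\psi(\cdot,s')<\psi(\cdot,s)$. Near $o$, the equation
$\psi(g(u),s')=\psi(u,s)$ defines a continuous map $g$ with $g(u)>u$,
and $g$ tends to the identity as $s'\to s$. So $s'$ can be chosen such
that $o<g(o)<\dots<g^{T+1}(o)$ are all defined. Put $l_0=h_0=o$,
$l_{j+1}=g(l_j)-\eta$ and $h_{j+1}=g(h_j)+\eta$. For small $\eta>0$,
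these satisfy (R2).

In both cases there is a ruler, and Lemma \ref{ruler} applies.
\qed
\end{proof}

\section{Deciding Reachability beyond Regions}\label{upper}

Rescale time so that the constants of the clock constraints are
integers bounded by $M$. A {\em region} is a class of valuations that
agree on all comparisons of terms $x$ and $x-y$ with integers in
$[-M,M]$. The region of a valuation determines the region after a
reset, and the sequence of regions visited during a delay \cite{AD94}.

\subsection{Disequalities}

\begin{lemma}\label{zariski}
State reachability is decidable in Ackermannian time for timed automata
whose additional guards are disequalities $p\ne0$, where the $p$ are
polynomials with rational coefficients given in the input.
\end{lemma}
\begin{proof}
Discrete time is a restriction to a grid, so consider dense time. A
{\em node} is a pair of a state and a region satisfying its invariant.
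On a fixed region, a guard is a disjunction of conjunctions of
disequalities. Split the edge, and multiply the polynomials in each
conjunction. Each edge between nodes then has a single guard $p\ne0$,
of degree at most some $d$. Whether a positive delay can lead from one
node to another, respecting the invariant, depends only on the nodes.

We construct finite sets $\F_t(\nu)$ of polynomials with the following
property. A valuation $v$ in node $\nu$ can reach the target within $t$
steps if and only if $f(v)\ne0$ for some $f\in\F_t(\nu)$. Let
$\F_0(\nu)$ be $\{1\}$ at the target state and empty elsewhere. To form
$\F_{t+1}(\nu)$, add the following to $\F_t(\nu)$, for each step from
$\nu$ to a node $\nu'$ and each $f\in\F_t(\nu')$.
\begin{itemize}
\item For an edge with guard $p\ne0$, add the product of $p$ and the
polynomial obtained from $f$ by setting the reset clocks to zero.
\item For a delay into a region on which some $x_i$ equals a constant
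$c$, add $f(x+c-x_i)$. Here $c-x_i$ is the only possible delay, and it
is added to every clock.
\item For any other delay, add all coefficients of $f(x+\delta)$,
regarded as a polynomial in $\delta$.
\end{itemize}
In the last case, for each $v$ in $\nu$, the delays leading into $\nu'$
form a nonempty open interval. The polynomial $f(v+\delta)$ is nonzero
somewhere on this interval exactly when one of its coefficients is
nonzero. This proves the property. All degrees in $\F_t(\nu)$ are at
most $dt$.

Let $I_t(\nu)$ be the ideal generated by $\F_t(\nu)$. If $t+1$ steps
let no more configurations reach the target than $t$ steps do, the same
holds for every larger bound. Otherwise some $f\in\F_{t+1}(\nu_t)$ is
nonzero at a common zero of $I_t(\nu_t)$, so $f\notin I_t(\nu_t)$.
Reduce $f$ by a Gr\"obner basis of $I_t(\nu_t)$, for a monomial order
that refines the degree. The remainder is a nonzero element of
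$I_{t+1}(\nu_t)$ of degree at most $d(t+1)$. Its leading monomial
$x^{u_t}$ is not divisible by the leading monomial of any element of
$I_t(\nu_t)$.

Since the ideals increase with $t$, the sequence $(\nu_t,u_t)$ meets
the hypothesis of Lemma \ref{known} (2). So the iteration stabilizes
after an Ackermannian number of rounds. Compute that many rounds and
evaluate at the zero valuation.
\qed
\end{proof}

\subsection{Inequalities in Discrete Time}

Fix an inequality $\sum a_ix_i\ge c$. For a partial map $\pi$ from its
argument positions to clocks, with domain $I_\pi$, put
\begin{equation}\label{layers}
e_\pi(v)=\sum_{i\in I_\pi}a_i\,v(\pi(i))
=\sum_{\tau\ge1}a\bigl(\{i\in I_\pi: v(\pi(i))\ge\tau\}\bigr).
\end{equation}
A tick adds $a(I_\pi)$ to $e_\pi$. After a reset, $e_\pi$ has the old
value of $e_{\pi'}$, where $\pi'$ omits the positions whose clocks were
reset. By the second expression, if $e_\pi(v)\ne0$, then $a(I)$ has the
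sign of $e_\pi(v)$ for some $I\subseteq I_\pi$.

\begin{lemma}\label{monitor}
In discrete time, an inequality whose coefficient vector does not rise
can be replaced by guards $e_\pi\ne j$, with $j\in\Z$, and additional
finite control. The construction is elementary. It preserves the runs
from the zero valuation, with their clock values and stack contents.
\end{lemma}
\begin{proof}
Let $C=|c|$. For each $\pi$, the control keeps a value $m_\pi$, which
is $\bot$ or an integer in $[-C,C]$. If it is an integer, it is a lower
bound on $e_\pi$. Initially $m_\pi=0$. A reset copies $m_{\pi'}$ to
$m_\pi$. After a tick, the control may set $m_\pi$ to $\bot$. If
$m_\pi\ne\bot$, it may instead choose a new value $m'$ and test
$e_\pi\ne j$ for all $j$ with $m_\pi+a(I_\pi)\le j<m'$. The lower
bounds remain valid. An instance $\pi$ of the inequality is replaced by
the condition $m_\pi\ge c$.

Along any original run, the control can keep $m_\pi=\min(e_\pi,C)$ when
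$e_\pi\ge-C$, and $m_\pi=\bot$ otherwise. The only possible obstacle is
a tick that lifts $e_\pi$ from below $-C$. But if $e_\pi<0$, then
$a(I)<0$ for some $I\subseteq I_\pi$. As $a$ does not rise,
$a(I_\pi)\le0$, so no such tick exists.
\qed
\end{proof}

\begin{lemma}\label{debts}
In discrete time, state reachability is decidable in Ackermannian time
when all additional guards are inequalities whose coefficient vectors
do not fall.
\end{lemma}
\begin{proof}
For each inequality, let $C=|c|+1$, and call $C-\min(e_\pi(v),C)$ the
{\em debt} of $\pi$ at $v$. Suppose that $v'$ and $v$ lie in the same
region and that no debt is larger at $v'$ than at $v$. We claim that
every sequence of ticks and edges executable from $v$ is executable
from $v'$, starting in the same state.

The regions agree throughout. Consider an instance of an inequality
that holds at some point of the run from $v$. Let $\pi$ be its
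restriction to the positions whose clocks have not been reset since the
start. Its left side equals $e_\pi(v)+\Delta$ in one run and
$e_\pi(v')+\Delta$ in the other. Here $\Delta$ is a sum, over the
intervening ticks, of terms $a(J)$ with $J\supseteq I_\pi$. If
$e_\pi(v')\ge e_\pi(v)$, the instance holds in both runs. Otherwise the
assumption on debts gives $e_\pi(v')\ge C>0$, so $a(I)>0$ for some
$I\subseteq I_\pi$. As $a$ does not fall, $\Delta\ge0$, and the left
side is at least $C\ge c$. This proves the claim.

Hence a shortest run to the target never has two configurations with
the same state and region such that the earlier debts are at most the
later ones. Debts are natural numbers that grow at most linearly with
the number of steps. Lemma \ref{known} (2) bounds the length of the
run, and we search up to that bound.
\qed
\end{proof}

\section{Metronomes and Discrete Time}\label{metro}

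Time is discrete in this section. We first observe that an automaton
can test
$$P(y_1+o_1,\dots,y_n+o_n),$$
where each $y_i$ is a clock or $0$, and each $o_i\in\N$ is at most some
constant $K$. It idles for $K$ ticks and then starts with all its
clocks reset. At every tick it also resets a spare clock. That clock is
reserved for as long as its reset lies at most $K$ ticks before the
present, or before the last reset of an original clock. Only boundedly
many clocks are reserved at once, and the control knows which is which.
We call such tests {\em shifts}. The control can also keep all clock
values modulo any fixed number.

Consider a normalized skew atom. Its coefficients have both signs and
greatest common divisor one, so $\sum a_io_i$ takes every integer value
as $o$ ranges over $\N^n$. Choose $I\subset J$ witnessing that $a$
falls or rises. Put a clock $x$ in the positions of $I$, a clock $y$ in
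those of $J\setminus I$, and $0$ elsewhere. Let $A=|a(I)|$ and
$B=|a(J\setminus I)|$, so that $0<A<B$. By shifts, for every fixed
integer $d$,
\begin{itemize}
\item a shrinking inequality gives the test $Ax-By\ge d$;
\item a growing inequality gives the test $Ax-By\le d$;
\item a skew equation gives the test $Ax-By=d$;
\item a skew disequality gives the test $Ax-By\ne d$.
\end{itemize}
Since $(A,-B)$ does not rise, Lemma \ref{monitor} turns the last tests
into the tests $Ax-By\ge d$.

\subsection{Storing a Counter}

Fix a window size $H$. A {\em metronome} emits beats at times
$\tau_0<\tau_1<\cdots$, and has clocks recording its last $2H+1$ beats.
Its {\em intervals} are $g_m=\tau_m-\tau_{m-1}\ge1$. Its {\em ideal
intervals} are $\gamma_m=\gamma_{m-1}+d_m$, where the control chooses
$d_m\in\{-1,0,1\}$. For $m\le H$ we enforce $g_m=\gamma_m=1$. Let
$\eps_m=g_m-\gamma_m$. The control does not know $\gamma_m$, but it
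remembers the last $H$ choices $d_m$. So it knows the differences
between the last $H$ ideal intervals.

A counter machine is simulated with one metronome for each counter, all
running concurrently. The intended counter value is $\gamma_m-1$. An
{\em operation} consists of one beat with $d_m=1$, $-1$ or $0$, for an
increment, a decrement or a zero test, followed by $2H$ beats with
$d_m=0$. A zero test also requires these $2H$ intervals to have length
one. Operations are performed one at a time, and all other beats have
$d_m=0$. The simulation ends with a zero test on every counter. A run
is {\em honest} if all $\eps_m$ are zero.

For $0<A<B\le H$, apply the form $Ax-By$ at beat $m$ to the clocks of
beats $m-B$ and $m-A$. Its value is
$$E_m(g)=(A-B)\sum_{0\le i<A}g_{m-i}+A\sum_{A\le j<B}g_{m-j}.$$
The coefficients sum to zero, so $E_m(\gamma)$ is one of finitely many
integers, and the control knows which. Thus the tests listed above let
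us require $E_m(\eps)\ge0$, $E_m(\eps)\le0$ or $E_m(\eps)=0$,
respectively, at every beat $m>H$. Honest runs pass these checks.

\begin{lemma}\label{oneside}
Suppose that $\G$ contains a skew inequality or a skew disequality.
Then state reachability for $\TA[\G]$ is Ackermann-hard. Mixed linear
verification for $\TA[\G]$ and state reachability for $\PTA[\G]$ are
undecidable.
\end{lemma}
\begin{proof}
Take $H=B$, and define
$$W_m(g)=\sum_{0\le i<A}\ \sum_{A\le j<B}(\tau_{m-i}-\tau_{m-j}).$$
This is a linear form in the last $H$ intervals, with nonnegative
integer coefficients of total $\kappa>0$. Subtracting term by term
gives
$$W_m(g)-W_{m-1}(g)=-E_m(g).$$
Call $W_m(\eps)/\kappa$ the {\em drift}. It is zero at $m=H$. It never
increases under the checks $E_m(\eps)\ge0$, and never decreases under
the checks $E_m(\eps)\le0$.

Let $u=W_m(g)/\kappa-1$, where $m$ is the latest beat. Since intervals
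are at least one, $u\ge0$. After a zero test, $u=0$. Between operations
the last $H$ ideal intervals are equal, so $u$ is the intended value
$\gamma_m-1$ plus the drift.

Suppose that the checks are $E_m(\eps)\ge0$. Simulate a lossy machine,
allowing extra decrements at any point. Each accepting run of the
machine is matched by an honest run. Conversely, take any run of the
automaton, and record $\lfloor u\rfloor$ for each metronome between
operations. These numbers are nonnegative, and they vanish initially
and after zero tests. Each new number is at most the old one plus the
intended change. So they form a run of the lossy machine. With the
checks $E_m(\eps)\le0$, the same argument simulates a gainy machine,
with extra increments allowed. Lemma \ref{known} (3) gives the
hardness.

For undecidability, take an ordinary two-counter machine that accepts
with zero counters, and add a third counter as a budget. First
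increment the budget any number of times. Then test the two counters
for zero and take a snapshot of $W_m(g)$ for the budget. Simulate the
machine without extra operations, pairing each change of a counter with
the opposite change of the budget. At the end, test the two counters
for zero, take a second snapshot, and require it to equal the first.

An accepting run of the machine is matched by an honest run with a
large enough budget. Conversely, each of the three values $u$ ends
where it began, and the intended changes sum to zero. So the three
changes in drift sum to zero. They all have the same sign, hence each
drift stays constant during the simulation. The two values $u$
therefore follow the machine exactly.

It remains to compare the snapshots. For mixed linear verification,
keep copies of the clocks of the relevant beats and never reset them
again. Equality of the snapshots is then one linear equation in the
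final clock values. With a stack, consider the intervals that make up
the first snapshot. At each of their ticks, push as many symbols as the
coefficient of the interval in $W_m$. Pop in the same way for the
second snapshot, and require the stack to become empty.
\qed
\end{proof}

\subsection{Exact Counters}

Call a system of checks {\em exact} if honest runs pass it, and passing
it up to beat $m$ implies $\eps_j=0$ for all $j\le m-H$. Exact checks
make state reachability undecidable. Indeed, one of the last $2H$
intervals of each operation then equals its ideal value. So the
intended counter value is never negative, and it is zero whenever a
zero test succeeds. Thus ordinary two-counter machines are simulated
correctly.

\begin{lemma}\label{twoside}
If $\G$ contains a shrinking atom and a growing atom, possibly the same
one, then state reachability for $\TA[\G]$ is undecidable.
\end{lemma}
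\begin{proof}
We can require $E_m(\eps)\ge0$ for one pair $A<B$ and $E'_m(\eps)\le0$
for a pair $A'<B'$. For an equation, one check does both. Take
$H=\max(B,B')$. The coefficient of $\eps_m$ is negative in both forms.
If all earlier errors vanish, the two checks give $\eps_m\le0$ and
$\eps_m\ge0$. By induction the checks are exact.
\qed
\end{proof}

\begin{lemma}\label{presburger}
Let $P\subseteq\N^n$ be a Presburger relation that is not a periodic
clock constraint. Then state reachability for $\TA[\{P,\neg P\}]$ is
undecidable.
\end{lemma}
\begin{proof}
Fix an ordering of the arguments, say $x_1\ge\dots\ge x_n$, and put
$x_{n+1}=0$. Let $S\subseteq\N^n$ be the set of gap vectors
$y=(x_j-x_{j+1})_j$ of the points of $P$ with this ordering. Define $S$
without quantifiers, by linear inequalities and congruences modulo some
$q$. For an index $i$, let $Z$ be the set of those $y$ for which
exactly one of $y$ and $y+q{\bf e}_i$ is in $S$.

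Suppose that $y_i$ is bounded on $Z$ for every ordering and every $i$.
Then membership in each $S$ depends only on the residues of the gaps
and on their values up to a threshold. This makes $P$ a periodic clock
constraint. So we may fix an ordering and an index $i$ for which $y_i$
is unbounded on $Z$. For $y\in Z$, some inequality changes its truth
value between $y$ and $y+q{\bf e}_i$. Hence $Z$ is covered by finitely
many hyperplanes, each with a nonzero coefficient at $i$. For any fixed
$h\in\N^n$, shifts let us test $y+h\in Z$.

The set $Z$ is a finite union of linear sets \cite{GS66}. Let
$Z_1,\dots,Z_r$ be those on which $y_i$ is unbounded, and let $K$ bound
$y_i$ on the others. Assume that $Z_1=b+\N p_1+\dots+\N p_s$ has the
largest dimension among $Z_1,\dots,Z_r$. Let $V$ be the span of the
$p_j$, and let $v=\sum p_j$, so that $v_i>0$.

A proper affine subspace of $\R^s$ contains at most a fraction $1/N$ of
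a grid with $N$ points on each side. Therefore $Z_1$ lies in a single
one of the covering hyperplanes. This gives an integer linear form
$\ell$ that vanishes on $V$ and has a nonzero coefficient at $i$.
Consider the condition
\begin{equation}\label{grid}
y+b+\sum_j n_jp_j\in Z\quad\mbox{for all }
n_1,\dots,n_s\in\{K+1,\dots,K+r+1\}.
\end{equation}
All these points have $i$-th coordinate above $K$. So if (\ref{grid})
holds, they lie in $Z_1\cup\dots\cup Z_r$. By the same count, the
affine hull of one $Z_j$ contains $y+b+V$, and by the choice of $Z_1$
it equals $y+b+V$. Thus $\ell(y)$ lies in a fixed finite set. Choose
$M$ larger than the absolute values of its elements. Let $T(y)$ be the
conjunction of (\ref{grid}) and $\ell(y)\equiv0\pmod M$. The automaton
can test $T$. Moreover, $T(y)$ implies $\ell(y)=0$, and $T(Nv)$ holds
for every $N\in\N$.

Take $H=\sum v_j$. At beat $m>H$, divide the last $H$ intervals into
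consecutive blocks of $v_1,\dots,v_n$ intervals, oldest first. Let $y$
be the vector of block lengths, and let $\hat y$ be the corresponding
vector for the ideal intervals. The vector $o=(\gamma_m+H)v-\hat y$ is
nonnegative, bounded, and known to the control. Check $T(y+o)$.

Honest runs pass, since for them $y+o$ is a nonnegative multiple of
$v$. In any run, the check gives $\ell(y+o)=0=\ell(\hat y+o)$, and so
$\ell(y-\hat y)=0$. This is a fixed homogeneous linear recurrence for
the last $H$ errors. It is nontrivial, because block $i$ is nonempty
and has a nonzero coefficient. The first $H$ errors are zero, so
solving for the most recent error that occurs in the recurrence shows
that the checks are exact.
\qed
\end{proof}

\section{Binary Reachability with Additive Disequalities}\label{additive}

We return to dense time. An additive disequality can nearly always be
satisfied by moving the events of a run slightly. The difficulty for
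binary reachability is that the two end configurations must stay fixed.

\begin{lemma}\label{marks}
Let $\G$ consist of additive disequalities. The binary reachability of
every $\A\in\PTA[\G]$ is effectively $\DN$-definable, and state
reachability for $\TA[\G]$ is in PSPACE.
\end{lemma}
\begin{proof}
Rescale time so that all clock constraints have integer constants. The
disequalities have the form $\sum a_ix_i\ne c$ with all $a_i>0$. Let
$\A$ have $k$ clocks. Add clocks $z_1,\dots,z_{2k+2}$, with initial
values $\zeta_j\in[0,1)$, and reset each of them exactly when it
reaches one. Original edges may be taken only when all $z_j<1$. At such
a time $t$, we have $z_j=\fr(\zeta_j+t)$. Call a time $t$, possibly
negative, {\em marked} if $t+\zeta_j\in\Z$ for some $j$.

Consider a disequality evaluated at time $t$, and write $x_i=t-t_i$.
Thus $t_i$ is the time of the last reset, or minus the initial value of
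the clock if there was none. The evaluation is {\em rigid} if all the
$x_i$ are integers, or if $t$ and all the $t_i$ are marked. Let $\A'$
be the automaton with the added clocks in which disequalities are
enforced only at rigid evaluations.

We first express the guards of $\A'$ by clock constraints. The equation
$\sum a_ix_i=c$ forces $x_i\le c$, so it has finitely many integer
solutions. Next, $t$ is marked if and only if some $z_j=0$. For
$x_i\le c$, the time $t_i$ is marked if and only if $x_i-z_{j_i}=n_i$
for some $j_i$ and some integer $0\le n_i\le c$. Under these
conditions, the equation reads
$$\sum_i a_i\bigl(n_i+\fr(\zeta_{j_i}-\zeta_j)\bigr)=c .$$
This is a dense linear relation on $\zeta$ alone, and only finitely
many such relations occur. For each assignment $\theta$ of truth values
to them, we obtain $\A_\theta\in\PTA[\emptyset]$ that behaves as $\A'$
whenever $\zeta$ satisfies $\theta$.

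\medskip
\noindent{\bf Claim.} $\A$ has a run from $(s,v,w)$ to $(s',v',w')$ if
and only if, for some $\zeta$, $\A'$ has such a run in which the times
$0$, $T$, $-v(x)$ and $T-v'(x)$ are marked for all clocks $x$ of $\A$.
Here $T$ is the duration of the run.
\medskip

A run of $\A$ is a run of $\A'$ once $\zeta$ is chosen to mark these
$2k+2$ times. For the converse, take a run of $\A'$ as described. Group
the unmarked times at which original edges are taken by their
fractional parts. Move all times in group $h$ by $\eta_h$, and leave
marked times fixed. If the $\eta_h$ are small, the order among all
these times and their integer translates is unchanged. So all clock
constraints, in guards and invariants, keep their truth values along
the run. The stack contents and the two end configurations are
unchanged, and so is the left side of every rigid evaluation.

At an evaluation that is not rigid, $\sum a_i(t-t_i)$ is a nonconstant
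affine function of the $\eta_h$. If $t$ is unmarked, the coefficient of
its group is the sum of those $a_i$ with $x_i\notin\Z$, which is
positive. If $t$ is marked, some $t_i$ is unmarked, and the coefficient
of its group is negative. The run has finitely many evaluations, so we
can choose the $\eta_h$ outside finitely many hyperplanes. All these
disequalities then hold, and we have a run of $\A$. This proves the
claim.

Let $\zeta'\in[0,1)^{2k+2}$ be the final values of the added clocks.
The marking condition says that $0$ and all $\fr(v(x))$ occur in
$\zeta$, and that $0$ and all $\fr(v'(x))$ occur in $\zeta'$. Conjoin
this condition and $\theta$ with the binary reachability of
$\A_\theta$, project out $\zeta$ and $\zeta'$, and take the union over
$\theta$. The result is definable by Lemma \ref{known} (1).

For state reachability, the initial valuation is zero and the final one
may move. So it suffices to mark the integer times. An evaluation is
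then rigid exactly when all its $x_i$ are integers. Take regions whose
bound is at least every $c$. The resulting guards can be evaluated on a
region in polynomial time, and the region graph can be searched in
polynomial space.
\qed
\end{proof}

\section{The Classification and Automatic Verification}\label{main}

We can now answer the question posed in the introduction.

\begin{theorem}\label{dense}
Let $\G$ be a finite set of atoms, and let time be dense.

(1). If every nonstandard atom of $\G$ is an additive disequality, then
state reachability for $\TA[\G]$ is PSPACE-complete. Binary
reachability for $\PTA[\G]$ is effectively $\DN$-definable, so mixed
linear verification for $\PTA[\G]$ is decidable.

(2). If every nonstandard atom of $\G$ is a disequality and one of them
is skew, then state reachability for $\TA[\G]$ is Ackermann-complete.
Mixed linear verification for $\TA[\G]$ and state reachability for
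$\PTA[\G]$ are undecidable.

(3). Otherwise, state reachability for $\TA[\G]$ is undecidable.
\end{theorem}
\begin{proof}
Part (1) follows from Lemmas \ref{marks} and \ref{known} (1), with
hardness from \cite{AD94}. In (2), the upper bound is Lemma
\ref{zariski}. For the lower bounds, let $m$ be the greatest common
divisor of the coefficients of a skew disequality. Restriction to the
grid of step $1/m$ makes it a normalized skew disequality, and Lemma
\ref{oneside} applies. Part (3) follows from Example \ref{exlinear} and
Lemmas \ref{programs} and \ref{linear}.
\qed
\end{proof}

\begin{theorem}\label{discrete}
Let $\G$ be a finite set of normalized atoms, and let time be discrete.

(1). If no atom is skew, the conclusions of Theorem \ref{dense} (1)
hold.

(2). If some atom is skew, and either no atom is growing or no atom is
shrinking, the conclusions of Theorem \ref{dense} (2) hold.

(3). Otherwise, state reachability for $\TA[\G]$ is undecidable.
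\end{theorem}
\begin{proof}
Atoms that are not skew are clock constraints over $\N$, so (1) is the
classical case. In (2) there is no skew equation, and the lower bounds
are Lemma \ref{oneside}. If no atom is growing, Lemma \ref{monitor}
leaves only disequalities, and Lemma \ref{zariski} gives the upper
bound. If no atom is shrinking, Lemma \ref{debts} gives it. Part (3) is
Lemma \ref{twoside}.
\qed
\end{proof}

In both theorems, binary reachability is effectively $\DN$-definable
only in case (1), since definability makes mixed linear verification
decidable. When negation is available, the middle case disappears, even
for much more general guards.

\begin{theorem}\label{maximal}
Let $P\subseteq\R_{\ge0}^n$ be semialgebraic, or definable in the
additive theory of reals and integers. Let $\G=\{P,\neg P\}$, and let
time be dense. The following are equivalent:

(1). state reachability for $\TA[\G]$ is decidable;

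(2). $P$ is a periodic clock constraint;

(3). binary reachability for $\PTA[\G]$ is effectively $\DN$-definable.

\noindent The same holds in discrete time for Presburger relations
$P\subseteq\N^n$.
\end{theorem}
\begin{proof}
(3) implies (1) by Lemma \ref{known} (1). Assume (2), with common
modulus $q$. Give each clock $x$ a companion that is reset whenever $x$
is reset and whenever it reaches $q$. Allow original edges only when
all companions are below $q$. If the companion starts at $x\bmod q$, it
has this value at every original edge. So periodic constraints become
clock constraints, as in \cite{CG00,CL21}. Lemma \ref{known} (1) then
gives (3).

Assume (1). In discrete time, (2) is Lemma \ref{presburger}. For
semialgebraic $P$, it is Lemma \ref{general} (2). So let $P$ be
definable in the additive theory. By Lemma \ref{known} (4), the sets
$P\cap(u+[0,1)^n)$, for $u\in\N^n$, are dense linear relations, and
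there are finitely many of them up to translation by integer vectors.
Each of them and its negation is a guard of $\TA[\G]$. By Lemma
\ref{general} (2), each is a clock constraint. Let $m$ be a common
denominator for their constants.

For a point $x$, let $r_i$ be the number of distinct nonzero values
among $\fr(mx_1),\dots,\fr(mx_n)$ that are at most $\fr(mx_i)$. Put
$$x^\circ_i=(n+1)\lfloor mx_i\rfloor+r_i,\qquad m'=(n+1)m .$$
The points $x$ and $x^\circ/m'$ agree on all clock constraints with
denominator $m$. Hence $x\in P$ if and only if $x^\circ$ belongs to the
Presburger relation $P'=\{u\in\N^n:u/m'\in P\}$. By restriction to the
grid and Lemma \ref{presburger}, $P'$ is a periodic clock constraint.
Let it have modulus $q\ge2$ and constants bounded by $K$.

Suppose that $x$ and $y$ agree on all periodic clock constraints with
modulus $q$ whose constants have denominator $m$ and absolute value at
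most $K+q$. Then they have the same ranks $r_i$, and
$x^\circ\equiv y^\circ\pmod q$. Moreover, each coordinate and each
difference of coordinates is either the same in $x^\circ$ and
$y^\circ$, or exceeds $K$ in absolute value in both, with the same
sign. So $x^\circ$ and $y^\circ$ agree on $P'$, and $x$ and $y$ agree
on $P$. Only finitely many constraints were used, so $P$ is a Boolean
combination of them.
\qed
\end{proof}

\begin{theorem}\label{positive}
Let time be dense.

(1). Let $P$ be a closed or convex dense linear relation, or be defined
by a polynomial equation. State reachability for $\TA[\{P\}]$ is
decidable if and only if $P$ is a clock constraint.

(2). For timed automata with arbitrary polynomial disequalities with
rational coefficients as additional guards, state reachability is
Ackermann-complete.
\end{theorem}
\begin{proof}
Part (1) is Lemma \ref{general}, together with \cite{AD94}. Part (2)
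follows from Lemma \ref{zariski} and Theorem \ref{dense} (2).
\qed
\end{proof}

These theorems also delimit the safety properties that may inspect
intermediate configurations. Take an ordinary timed automaton with some
designated edges, and consider the property:
\begin{quote}
every run that reaches state $s$ takes a designated edge at a moment
when $\varphi$ holds.
\end{quote}
It fails exactly when $s$ is reachable after $\neg\varphi$ is added to
the guards of those edges. In dense time, we obtain the following.
\begin{itemize}
\item If $\varphi$ is $x_1+x_2=1$, the property can be verified. This
remains true with a stack, and with a mixed linear condition on the two
ends of the run.
\item If $\varphi$ is $x_1=2x_2$ or $x_1x_2=x_3^2$, it can be verified
without a stack.
\item If $\varphi$ is $x_1+x_2\ge1$, it is undecidable.
\end{itemize}
For the last item, the constructions of Section \ref{rulers} can be
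arranged to copy the two arguments of each test into $x_1$ and $x_2$,
since Lemma \ref{programs} uses spare clocks for them.

\section{Conclusions and Open Questions}\label{concl}

We have determined, for every finite set of linear atoms, what happens
when it is added to the guards of timed automata. We have also shown
that, with negation, periodic clock constraints are maximal among the
semialgebraic guards and among the guards of the additive theory of
reals and integers.

One conclusion of \cite{D03} is that, for ordinary guards, the density
of clocks has little bearing on decidability. Theorems \ref{dense} and
\ref{discrete} show that this ends with the first non-region
inequality. In discrete time, a guard that compares consecutive delays
in one direction only produces counters that err in one direction. In
dense time, the same guard compares in both directions.

Three questions remain. First, we have not classified polynomial
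inequalities used without their negations, such as $x^2<2$ or
$x^2+y^2<1$. Second, a dense linear relation that is neither closed nor
convex may be admitted as a single guard, without its negation and
without its atoms. An example is $x\ne2y\lor z=3y$, which forces an
equation only when another equation already holds. Our theorems do not
cover such guards in general. Third, we have made no attempt to
minimize the number of clocks. Three clocks are known to suffice for
additive equations \cite{T26}, and the corresponding number for a
single inequality is not determined here.

\begin{thebibliography}{99}

\bibitem{AD94} R. Alur and D. Dill, ``A theory of timed automata,''
{\em Theoretical Computer Science}, {\bf 126} (1994) 183--235

\bibitem{BDSW17} M. Benedikt, T. Duff, A. Sharad and J. Worrell,
``Polynomial automata: zeroness and applications,'' {\em LICS'17}

\bibitem{BD00} B. B\'erard and C. Dufourd, ``Timed automata and
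additive clock constraints,'' {\em Information Processing Letters},
{\bf 75} (2000) 1--7

\bibitem{BH15} B. B\'erard, S. Haddad, C. Picaronny, M. Safey El Din
and M. Sassolas, ``Polynomial interrupt timed automata,''
arXiv:1504.04541, 2015

\bibitem{BCR98} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic
Geometry}, Springer, 1998

\bibitem{BDFP04} P. Bouyer, C. Dufourd, E. Fleury and A. Petit,
``Updatable timed automata,'' {\em Theoretical Computer Science},
{\bf 321} (2004) 291--345

\bibitem{CG00} C. Choffrut and M. Goldwurm, ``Timed automata with
periodic clock constraints,'' {\em Journal of Automata, Languages and
Combinatorics}, {\bf 5} (2000)

\bibitem{CL21} L. Clemente and S. Lasota, ``Reachability relations of
timed pushdown automata,'' {\em J. Computer and System Sciences},
{\bf 117} (2021); arXiv:2012.15291

\bibitem{CJ99} H. Comon and Y. Jurski, ``Timed automata and the theory
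of real numbers,'' {\em CONCUR'99}, LNCS 1664, pp. 242--257

\bibitem{D03} Z. Dang, ``Pushdown timed automata: a binary reachability
characterization and safety verification,'' {\em Theoretical Computer
Science}, {\bf 302} (2003) 93--121; arXiv:cs/0110010

\bibitem{DI01} Z. Dang and O. H. Ibarra, ``The existence of
$\omega$-chains for transitive mixed linear relations and its
applications,'' arXiv:cs/0110063, 2001

\bibitem{DIK01} Z. Dang, O. H. Ibarra and R. A. Kemmerer, ``Decidable
approximations on generalized and parameterized discrete timed
automata,'' {\em COCOON'01}, LNCS 2108, pp. 529--539

\bibitem{FFSS11} D. Figueira, S. Figueira, S. Schmitz and Ph.
Schnoebelen, ``Ackermannian and primitive-recursive bounds with
Dickson's lemma,'' {\em LICS'11}, pp. 269--278

\bibitem{FQSW20} M. Fr\"anzle, K. Quaas, M. Shirmohammadi and J.
Worrell, ``Effective definability of the reachability relation in timed
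automata,'' {\em Information Processing Letters}, {\bf 153} (2020);
arXiv:1903.09773

\bibitem{GS66} S. Ginsburg and E. Spanier, ``Semigroups, Presburger
formulas, and languages,'' {\em Pacific J. Mathematics}, {\bf 16}
(1966) 285--296

\bibitem{G10} J. Goubault-Larrecq, ``Noetherian spaces in
verification,'' {\em ICALP'10}, LNCS 6199, pp. 2--21

\bibitem{HKPV98} T. A. Henzinger, P. W. Kopke, A. Puri and P. Varaiya,
``What's decidable about hybrid automata?,'' {\em J. Computer and
System Sciences}, {\bf 57} (1998) 94--124

\bibitem{HR00} T. A. Henzinger and J.-F. Raskin, ``Robust
undecidability of timed and hybrid systems,'' {\em HSCC'00}, LNCS 1790,
pp. 145--159

\bibitem{Ma03} R. Mayr, ``Undecidable problems in unreliable
computations,'' {\em Theoretical Computer Science}, {\bf 297} (2003)
337--354

\bibitem{Mi00} J. S. Miller, ``Decidability and complexity results for
timed automata and semi-linear hybrid automata,'' {\em HSCC'00}, LNCS
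1790

\bibitem{MS04} M. M\"uller-Olm and H. Seidl, ``Computing polynomial
program invariants,'' {\em Information Processing Letters}, {\bf 91}
(2004) 233--244

\bibitem{vN51} J. von Neumann, ``Various techniques used in connection
with random digits,'' {\em National Bureau of Standards Applied
Mathematics Series}, {\bf 12} (1951) 36--38

\bibitem{Sz16} S. Schmitz, ``Complexity hierarchies beyond
Elementary,'' {\em ACM Transactions on Computation Theory}, {\bf 8}
(2016)

\bibitem{S10} Ph. Schnoebelen, ``Revisiting Ackermann-hardness for
lossy counter machines and reset Petri nets,'' {\em MFCS'10}, LNCS
6281, pp. 616--628

\bibitem{T26} ``Three clocks suffice for undecidability of timed
automata with additive constraints,'' arXiv:2612.07953, 2026

\bibitem{W99} V. Weispfenning, ``Mixed real-integer linear quantifier
elimination,'' {\em ISSAC'99}, pp. 129--136

\end{thebibliography}
\end{document}
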